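# On the Second-Order Accuracy of Bootstrap Bands for the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a smoothed bootstrap band for the entire ROC curve can have a coverage error of smaller order than $n^{-1/2}$. The data are $n$ i.i.d. score–label pairs. The curve is concave, or satisfies a weaker shape condition, and its slope is bounded away from $0$ and $\infty$ with Hölder smoothness $s>2$. When smoothing is performed on the rank scale with a suitable bandwidth, the sup norm band has coverage error at most $n^{-\kappa+o(1)}$, where $\kappa=\min\{s/(s+2),\,3s/(4s+1)\}$. This exponent exceeds $1/2$, exceeds $2/3$ when $s>4$, and tends to $3/4$. The proof rests on an Edgeworth expansion for the supremum of the empirical ROC process. The expansion also shows that the band calibrated by the true gaussian limit has an error of exact order $n^{-1/2}$.

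## 1 Introduction

A confidence band for the ROC curve describes the uncertainty about a scoring rule at all thresholds simultaneously. The gaussian limit of the empirical curve [11] involves the unknown slope, so such bands are usually calibrated by resampling. Validity of the smoothed bootstrap was established in [10] and by Bertail, Clémençon and Vayatis [1]. The main result of [1], its Theorem 2, bounds the error of the bootstrap distribution of the sup norm by $n^{-2/5}$, up to logarithms. At a single point of the curve, studentization gives $n^{-2/3}$, see [8, 1]. Whether bands can be as accurate is left open in [1], for lack of an Edgeworth expansion of the supremum.

Later general theory does not provide one. The higher-order bootstrap couplings of [3] for empirical processes have rates no faster than $n^{-1/4}$, and the expansions of [13] for high-dimensional maxima do not cover lattice data. Discreteness is a real obstacle here. For the diagonal ROC curve, the sup norm is the two-sample Smirnov statistic, whose law depends erratically on the two sample sizes at order $n^{-1/2}$ [9]. To our knowledge, no coverage error $o(n^{-1/2})$ has been proved for a simultaneous ROC band.

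We obtain such a bound under the assumptions listed in the abstract. We first expand the law of the sup norm with remainder $n^{-3/4+o(1)}$. We then prove that a rank-based smoothed bootstrap reproduces the $n^{-1/2}$ term, and that its own estimation error cancels from the coverage probability to first order.

Several ideas are borrowed. The correction by a mean overshoot is due to Siegmund [20], and its derivation from a backward equation follows [12, 6]. Derivatives of crossing probabilities with respect to the boundary are studied in [2, 17]. Cancellation by parity is Hall's argument for symmetric intervals [7]. Equidistribution is used in [5] to remove lattice terms from sums of means.

Section 2 sets out the model and states the expansion. Section 3 describes the algorithm and its accuracy. Section 4 compares the bootstrap with the gaussian approximation and lists what remains open. The proofs are in the Appendix.

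## 2 Background

### 2.1 Assumptions and notation

We observe i.i.d. copies $(Z_i,Y_i)_{i\le n}$ of a score $Z$ and a label $Y\in\{-1,+1\}$. Let $p=\mathbb P(Y=+1)$, and let $G$ and $H$ be the cdfs of $Z$ given $Y=+1$ and $Y=-1$, both continuous. We write $\|\cdot\|_r$ for the norm of the Hölder space $C^r[0,1]$, so that $\|\cdot\|_0$ is the sup norm.

**True ROC curves.** Put $\mathrm{ROC}(\alpha)=1-G\circ H^{-1}(1-\alpha)$. The variable $W=1-(pG+(1-p)H)(Z)$ is uniform on $[0,1]$. Define
$$\eta(u)=\mathbb P(Y=+1\mid W=u),\qquad \Theta(u)=\int_0^u\eta .$$
Then $p=\Theta(1)$ and
$$\mathrm{ROC}\Big(\frac{u-\Theta(u)}{1-p}\Big)=\frac{\Theta(u)}p,\tag{1}$$
with slope $(1-p)\eta/(p(1-\eta))$. We also use the functions
$$a=\eta(1-\eta),\qquad d=p(1-\eta),\qquad \omega=(1-\eta)\frac{\Theta}{p}+\eta\,\frac{u-\Theta}{1-p}.$$

**Empirical ROC curves.** Let $\xi_j$ indicate that the $j$-th largest score has a positive label, and set $S_i=\xi_1+\dots+\xi_i$. The empirical curve $\widehat{\mathrm{ROC}}$ is a staircase, and its largest deviation occurs at a vertex:
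$$T_n:=\sqrt n\,\|\widehat{\mathrm{ROC}}-\mathrm{ROC}\|_0=\sqrt n\max_{0\le i\le n}\Big|\frac{S_i}{S_n}-\mathrm{ROC}\Big(\frac{i-S_i}{n-S_n}\Big)\Big|.\tag{2}$$
We set $T_n=0$ if a class is empty. This is the statistic $\|r_n\|_\infty$ of [1]. Its cdf depends only on $\eta$ and is denoted by $F_n(t;\eta)$.

**Hypotheses.** For a constant $c_0>0$:

- **H₁** $\;c_0\le\eta\le1-c_0$.
- **H₂(s)** $\;\|\eta\|_s\le1/c_0$.
- **H₃** $\;\omega'\ge c_0$.

The first two say that the slope is positive and of class $C^s$ on $[0,1]$. As for the third, $\omega(0)=0$, $\omega(1)=1$ and
$$p(1-p)\,\omega'=a-\eta'\,(\Theta-pu).$$
A concave curve has $\eta'\le0$ and $\Theta\ge pu$. Hence H₃ holds for every concave curve satisfying H₁ and H₂, including the diagonal.

### 2.2 Asymptotic law - Edgeworth expansion

Let $X$ be a continuous gaussian martingale with $X(0)=0$ and variance $V(u)=\int_0^ua$. Let $\beta$ be an independent brownian bridge. Put
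$$\Upsilon(u)=X(u)-\int_0^u\eta'\beta,\qquad N=\Upsilon-\omega\,\Upsilon(1),\qquad F(t;\eta)=\mathbb P(|N|\le t\,d\text{ on }[0,1]).$$
Lemma 2 provides a bounded function $\varpi_t\ge0$ such that, for smooth $e$,
$$\frac{\partial}{\partial\lambda}\,\mathbb P(|N|\le t\,d+\lambda e\text{ on }[0,1])\Big|_{\lambda=0}=\int_0^1e\,\varpi_t .$$
For $\theta\in(0,1)$, let $\mathsf H$ be the first strictly positive value of a random walk with centered Bernoulli$(\theta)$ steps. Set
$$\rho(\theta)=\frac{\mathbb E\mathsf H^2}{2\,\mathbb E\mathsf H},\qquad Q(t;\eta)=\int_0^1\frac{\rho(\eta)+\rho(1-\eta)}2\,\varpi_t .$$

**Theorem 1** (EDGEWORTH EXPANSION) *Uniformly over $\eta$ satisfying* H₁, H₂(3/2) *and* H₃,
$$\sup_{t>0}\big|F_n(t;\eta)-F(t;\eta)-n^{-1/2}Q(t;\eta)\big|\le n^{-3/4+o(1)}.$$
*Moreover, $Q(t;\eta)>0$ for every $t>0$.*

## 3 Bootstrapping empirical ROC curves on the rank scale

Since the law of $T_n$ depends only on $\eta$, we smooth the ordered labels. Let $\mathbf k$ be a $C^\infty$ probability density supported in $(0,1)$, with orthonormal polynomials $P_0,P_1,\dots$. Put
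$$K(u,z)=\mathbf k(z)\sum_{l\le s}P_l(u)P_l(z),\qquad K_h(u,v)=\frac1hK\Big(u,\,u+\frac{v-u}h\Big).$$
For $u\in[0,1]$, the kernel $K_h(u,\cdot)$ is supported in $[0,1]\cap[u-h,u+h]$ and reproduces polynomials of degree at most $s$.

### 3.1 The Algorithm

The band of level $1-\epsilon$ is obtained as follows.

1. Compute $\tilde\eta(u)=\int_0^1K_h(u,v)\,\xi_{\lceil nv\rceil}\,dv$, clipped to $[1/n,1-1/n]$. Let $\widetilde{\mathrm{ROC}}$ be the curve that (1) associates with $\tilde\eta$.
2. Draw $n$ independent uniform variables $W_i^*$. Give each the score $-W_i^*$, and a positive label with probability $\tilde\eta(W_i^*)$. Let $\mathrm{ROC}^*$ be the empirical curve of this sample.
3. Let $\hat t$ be the $(1-\epsilon)$-quantile, given the data, of $T_n^*=\sqrt n\,\|\mathrm{ROC}^*-\widetilde{\mathrm{ROC}}\|_0$.
4. Output the band $\widehat{\mathrm{ROC}}\pm\hat t/\sqrt n$.

**Remark 1** (CENTERING) *The band surrounds the raw empirical curve, as in [1]. The bootstrap deviation, however, is measured from $\widetilde{\mathrm{ROC}}$, so that its conditional cdf is exactly $F_n(\cdot\,;\tilde\eta)$. Our proof needs this choice.*

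### 3.2 Asymptotic analysis

**Theorem 2** (SECOND-ORDER ACCURACY) *Assume* H₁, H₂(s) *with $s\ge2$, and* H₃. *Let $h=n^{-\chi}$ with $0<\chi<1/4$, and put*
$$\delta_n=h^s+\frac1{nh^2}+\frac1{n^{3/4}h^{1/4}}.$$
*The following bounds hold uniformly in $\eta$, and in $\epsilon$ over compact subsets of $(0,1)$.*

*(i) For every $\iota>0$,*
$$\sup_t\big|\mathbb P^*(T_n^*\le t)-\mathbb P(T_n\le t)\big|=O_{\mathbb P}\big(n^\iota(n^{-1/2}+\delta_n)\big).$$

*(ii) The band satisfies*
$$\Big|\,\mathbb P\Big(|\widehat{\mathrm{ROC}}(\alpha)-\mathrm{ROC}(\alpha)|\le\hat t/\sqrt n\ \text{ for all }\alpha\Big)-(1-\epsilon)\Big|\le n^{o(1)}\delta_n .$$

For $2<s\le5$ take $\chi=1/(s+2)$, and for $s\ge5$ take $\chi=3/(4s+1)$. The coverage error is then at most $n^{-\kappa+o(1)}$, with $\kappa=\min\{s/(s+2),3s/(4s+1)\}$.

| Smoothness $s$ | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Bandwidth | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/7}$ | $n^{-3/(4s+1)}$ |
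| Exponent $\kappa$ | $3/5$ | $2/3$ | $5/7$ | $\to3/4$ |

At $s=2$, both parts give every exponent below $1/2$, compared with $2/5$ in [1].

**Remark 2** (MONTE-CARLO ERROR) *Suppose $\hat t$ is computed from at least $n^{3/2}$ replications. By Hoeffding's inequality, it lies between the exact quantiles of levels $1-\epsilon\pm n^{-3/4}\log n$, except with probability smaller than any power of $1/n$. Part (ii) therefore remains true.*

## 4 Discussion

**Gaussian calibration.** Suppose the quantile $t_\infty$ of the true limit law were known, so that $F(t_\infty;\eta)=1-\epsilon$. By Theorem 1, the corresponding band has coverage
$$1-\epsilon+n^{-1/2}Q(t_\infty;\eta)+O(n^{-3/4+o(1)}).$$
It overcovers by an amount of exact order $n^{-1/2}$. Under our hypotheses, the bootstrap band is thus more accurate than this oracle for every $s>2$.

**Distribution error and coverage error.** The term $n^{-1/2}$ in part (i) is unavoidable. For $\eta\equiv p$, $F(t;\eta)$ is Kolmogorov's cdf at $t\sqrt{p(1-p)}$. By Theorem 1 and the continuity of $Q$, the values of $F_n(1;\eta)$ for $p=1/3$ and $p=1/3+n^{-1/2}$ differ by at least $cn^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence, so no estimator has error $o_{\mathbb P}(n^{-1/2})$ under both. Coverage escapes this bound because the leading error of $\hat t$ is an odd function of the gaussian limit, while the sup norm is even.

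**Scope.** Our hypotheses and smoother differ from those of [1]: we require a positive slope and H₃, and the bandwidth depends on $s$. The proof uses the randomness of the class sizes. We do not treat fixed class sizes, the pseudo-metric $d_B$ of [1], or the studentized supremum, and we do not claim that $\kappa$ is optimal.

## Appendix: Proofs

### A.1 Conventions and tools

A number is *negligible* if it is $O(n^{-k})$ for every $k$. An event is negligible if its probability is. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\iota>0$ we have $|A|\le n^\iota B$ outside a negligible event. Bounds are uniform in $\eta$, $t$ and all indices. Put $u_i=i/n$, $\omega_i=\omega(u_i)$, and likewise for $d_i$ and $\Theta_i$. The centered normal density is $\varphi(\cdot\,;\sigma^2)$. The norm $|\cdot|_l$ is the parabolic Hölder norm, in which a time derivative counts as two space derivatives.

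We use the following published results.

- **(T1)** [14] The uniform empirical process $\alpha_n$ can be coupled with a brownian bridge $\beta$ so that $\|\alpha_n-\beta\|_0\prec n^{-1/2}$.
- **(T2)** [19] The partial sums of at most $n$ independent centered variables bounded by $1$ can be coupled with those of independent centered gaussian variables of the same variances, with maximal difference $\prec1$.
- **(T3)** [18, Ch. VII] Consider a centered sum of $m$ independent Bernoulli variables with parameters in $[c_0,1-c_0]$, variance $\sigma^2$ and third cumulant $K_3$. Its mass at a lattice point $z$ is $\varphi(z;\sigma^2)-\frac16K_3\varphi'''(z;\sigma^2)+O(m^{-3/2})$. Its mass function is also log-concave, hence unimodal.
- **(T4)** [4] The maximum of $m$ jointly gaussian variables, with arbitrary means and variances at least $\sigma^2$, has density at most $(2+\sqrt{2\log m})/\sigma$.
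- **(T5)** [15, Ch. 2] Let $\psi(x)=\frac12-\{x\}$. The inequalities of Erdős–Turán and Koksma give, for $m\le\sqrt n$ and all $x$,
$$\Big|\sum_{k=1}^m\psi(x+k\vartheta)\Big|\le \mathsf D(\vartheta):=C+C\sum_{l\le\sqrt n}\frac1l\min\Big\{\sqrt n,\frac1{\operatorname{dist}(l\vartheta,\mathbb Z)}\Big\}.$$
- **(T6)** [16, Thm IV.5.2] Let $l>2$ be non-integer. Consider a uniformly parabolic linear Dirichlet problem on a rectangle, with coefficients and source of parabolic class $l-2$, zero initial data and compatible lateral data in $C^{l/2}$. It has a unique solution, and $|w|_l\le C(|\text{source}|_{l-2}+\|\text{lateral data}\|_{l/2})$.

Until the proof of Theorem 2, we assume only H₁, H₂(3/2) and H₃.

### A.2 Reduction to three propositions

Let $\alpha_n$ be the empirical process of the $W_i$, coupled with $\beta$ by (T1). Given the $W_i$ and $\beta$, the $\xi_j$ are independent Bernoulli variables with parameters $\theta_j=\eta(W_{(j)})$. Whenever we condition on these data, we discard a negligible set of them. Put
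$$X_i=\frac1{\sqrt n}\sum_{j\le i}(\xi_j-\theta_j),\qquad m_i=\frac1{\sqrt n}\Big(\sum_{j\le i}\theta_j-n\Theta_i\Big),$$
$$y=\frac{S_n-np}{\sqrt n}=X_n+m_n,\qquad N_i=X_i+m_i-\omega_iy .$$

We have $u_i-W_{(i)}=\alpha_n(W_{(i)})/\sqrt n$ and $m_i=\int_0^{W_{(i)}}\eta\,d\alpha_n-\sqrt n\int_{W_{(i)}}^{u_i}\eta$. Between $W_{(i)}$ and $u_i$, both $\eta'$ and $\alpha_n$ oscillate by $O_\prec(n^{-1/4})$. Integration by parts and Taylor's formula therefore give
$$\theta_i=\eta(u_i)-\frac{(\eta'\beta)(u_i)}{\sqrt n}+O_\prec(n^{-3/4}),\qquad m_i=-\int_0^{u_i}\eta'\alpha_n+\frac{(\eta'\beta^2)(u_i)}{2\sqrt n}+O_\prec(n^{-3/4}).\tag{3}$$

**Coupling.** Fix $i_1<i_2$. Apply (T2) to the steps between these indices, and rescale the gaussian steps by a factor $1+O_\prec(n^{-1/2})$ so that their total variance is $V(u_{i_2})-V(u_{i_1})$. This constructs $X$, independent of the $W_i$ and $\beta$, and times $s_i$ of mesh $O(1/n)$ that depend only on the $W_i$, such that $s_{i_1}=u_{i_1}$, $s_{i_2}=u_{i_2}$ and
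$$s_i-u_i\prec n^{-1/2},\qquad X_i-X_{i_1}-X(s_i)+X(u_{i_1})\prec n^{-1/2}\qquad(i_1\le i\le i_2).\tag{4}$$

**End zones.** Let $t\in[1/\log n,\log n]$, $i_0=\lceil n/\log^{10}n\rceil$, $\underline u=i_0/n$ and $I=\{i_0,\dots,n-i_0\}$. By Hoeffding's inequality and (3), outside a negligible event,
$$|N_i|\le\log^{-3}n\quad\text{whenever }\min(i,n-i)\le2i_0.\tag{5}$$

**Linearization.** Extend ROC to an increasing $C^{5/2}$ function on $\mathbb R$. Let $\mathsf s(u,\mathsf k,z)$ solve $\mathsf s/\mathsf k-\mathrm{ROC}((u-\mathsf s)/(1-\mathsf k))=z$. At $(u,p,0)$ we have $\mathsf s=\Theta$, $\partial_{\mathsf k}\mathsf s=\omega$ and $\partial_z\mathsf s=d$. By (2), $T_n\le t$ means that each $S_i$ lies between the two values
$$n\,\mathsf s\Big(u_i,\frac{S_n}n,\frac{\pm t}{\sqrt n}\Big)=n\Theta_i+\sqrt n(\omega_iy\pm td_i)+\mathsf q(u_i;y,\pm t)+O_\prec(n^{-1/4}).\tag{6}$$
Here $\mathsf q(u;\cdot,\cdot)$ is a quadratic form whose coefficients are bounded in $C^{1/2}$.

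Let $L=\lceil\sqrt n\rceil$. Let $\mathcal G$ be generated by the $W_i$, $\beta$ and the labels $\xi_j$ with $L<j\le n-L$. Then $y-\mathbb E[y|\mathcal G]\prec n^{-1/4}$. Put $\mathsf q_i^\pm=\mathsf q(u_i;\mathbb E[y|\mathcal G],\pm t)$ and
$$T^\circ(\upsilon)=\max_{i\in I}\max_\pm\ \pm\frac{N_i+(\upsilon-\mathsf q_i^\pm)/\sqrt n}{d_i}.$$

Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of the rest. It is used only in the proof. For a deterministic function $\lambda$ with $\|\lambda\|_0\prec1$ and $\|\lambda'\|_0\prec n^{1/4}$, put
$$\Lambda=\int_0^1\lambda(v)\big(\xi_{\lceil nv\rceil}-\eta(v)\big)dv,\qquad\Lambda'=\mathbb E[\Lambda|\mathcal G].\tag{7}$$
Hoeffding's inequality and (3) give $\Lambda\prec n^{-1/2}$ and $\Lambda-\Lambda'\prec n^{-3/4}$. In the following statements, $t'$ is deterministic and $|t'-t|\le n^{-1/2}$.

**Proposition 1.** $\mathbb P(T^\circ(U)\le t')=F(t)+n^{-1/2}Q(t)+O_\prec(n^{-3/4}+|t'-t|)$.

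**Proposition 2.** $\mathbb P(T^\circ(0)\le t'+\Lambda')-\mathbb P(T^\circ(U)\le t'+\Lambda')\prec n^{-3/4}$.

**Proposition 3.** $\mathbb P(T^\circ(U)\le t'+\Lambda')-\mathbb P(T^\circ(U)\le t')\prec n^{-3/4}$.

By (5) and (6), the event $\{T_n\le t+\Lambda\}$ lies between the events $\{T^\circ(0)\le t\pm n^{\iota-3/4}+\Lambda'\}$, up to a negligible event. The propositions thus imply
$$\mathbb P(T_n\le t+\Lambda)=F(t)+n^{-1/2}Q(t)+O_\prec(n^{-3/4}),\qquad 1/\log n\le t\le\log n.\tag{8}$$

### A.3 Gaussian corridors

Fix $\gamma\in(0,\frac12)$ and $M\ge2$. A *corridor* $\mathbf c=(a,b^-,b^+,x)$ is *$M$-regular* if:

- $\|a\|_{1+\gamma}$, $\|b^\pm\|_{1+\gamma}$ and $|x|$ are at most $M$;
- $a$, $b^+-b^-$, $\pm b^\pm(0)$ and $\pm(b^\pm(1)-x)$ are at least $1/M$.

These corridors form a convex set. Let $X$ have variance rate $a$, and let $\tau$ be its exit time from $(b^-,b^+)$, capped at $1$. Put
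$$g(u,z)=\varphi\big(x-z;V(1)-V(u)\big),\qquad w(u,z)=\mathbb E_{u,z}[g(\tau,X(\tau));\tau<1],\qquad v=g-w.$$
Then $\Pi(\mathbf c):=v(0,0)$ is the density of $X(1)$ at $x$ on the event of no exit. For a direction $\mathbf e=(\dot a,e^-,e^+,\dot x)$, let $\dot g=\frac12(\int_u^1\dot a)\,g_{zz}-\dot x\,g_z$.

**Lemma 1.** *On $M$-regular corridors the following hold, with $C$ depending only on $\gamma$ and $l$.*

*(a) $|w|_l\le M^C(1+\|b^-\|_{l/2}+\|b^+\|_{l/2})$ for non-integer $l\in(2,4+2\gamma]$. The density of $\tau$ on $(0,1)$ is at most $M^C$.*

*(b) Define $\pi^\pm(u)\,du=|v_z(u,b^\pm(u))|\,\mathbb P(\tau\in du,\text{ exit at }b^\pm)$. Then*
$$D\Pi(\mathbf c)[\mathbf e]=\dot g(0,0)-\mathbb E[\dot g(\tau,X(\tau));\tau<1]-\frac12\mathbb E\int_0^\tau\dot a\,w_{zz}\,du+\int(e^+\pi^+-e^-\pi^-).\tag{9}$$

*(c) The right side of (9) has the form $\int(\dot a\pi^0+e^+\pi^+-e^-\pi^-)+\dot x\pi^1$, with coefficients bounded by $M^C$. They are $M^C$-Lipschitz functions of $\mathbf c\in C^{1+\gamma}$, in sup norm for $\pi^\pm$ and in $L^1$ for $\pi^0$. In particular, the first-order Taylor remainder of $\Pi$ is at most $M^C\|\mathbf e\|_0\|\mathbf e\|_{1+\gamma}$.*

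*Proof.* Put $B=b^+-b^-$ and $\bar w(u,z)=w(u,b^-+zB)$. On $[0,1]^2$,
$$\bar w_u+\frac a{2B^2}\bar w_{zz}=\mu\,\bar w_z,\qquad\mu=\frac{(b^-)'+zB'}B,\qquad\bar w(1,\cdot)=0.$$
The lateral data are $g(u,b^\pm(u))$. They stay at distance $M^{-C}$ from the singularity of $g$ and vanish to every order at $u=1$. So (T6) applies, backward in time.

To track the constants, use the clock $\int a/(2B^2)$. It turns the left side into the heat operator and changes the norms by factors at most $M^C$. Apply (T6) for that operator on unit time intervals, with smooth cutoffs, and use
$$|\mu\bar w_z|_{l-2}\le C\big(|\mu|_{l-2}|\bar w_z|_0+|\mu|_0|\bar w|_{l-1}\big).$$
Interpolation absorbs the lower-order norms at polynomial cost, and the maximum principle bounds $|\bar w|_0$. Taking first $l=2+2\gamma$, which bounds $\bar w_z$, and then general $l$ proves the estimate in (a).

The coefficients and lateral data depend smoothly on $\mathbf c$. The same estimate applied to differences shows that $\mathbf c\mapsto\bar w$ is differentiable and $M^C$-Lipschitz for $|\cdot|_{2+2\gamma}$.

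The density $f(u,\cdot)$ of the killed process is the function $v$ of the time-reversed corridor, so it obeys the same estimates. The exit densities are $\frac12a|f_z(u,b^\pm(u))|$. This completes (a) and proves (c) for $\pi^\pm$.

In the original coordinates, the derivative $\dot w$ solves $\dot w_u+\frac12a\dot w_{zz}=-\frac12\dot aw_{zz}$, with boundary values $\dot g+v_ze^\pm$. Itô's formula gives (9). Hence
$$2\pi^0(u)=g_{zz}(0,0)-\mathbb E[g_{zz}(\tau,X(\tau));\tau\le u]-\int w_{zz}f\,dz,$$
and $\pi^1=\mathbb E[g_z(\tau,X(\tau));\tau<1]-g_z(0,0)$. In flattened coordinates, $f(u,\cdot)$ is a Lipschitz function of $\mathbf c$ in $L^1(dz)$, with constant $M^Cu^{-1/2}$. This is integrable in $u$, which proves (c). ∎

Define $\mathcal M\alpha(u)=\int_0^u\eta'\alpha-\omega(u)\int_0^1\eta'\alpha$ and
$$\mathbf c(x,\beta)=\big(a,\ \omega x+\mathcal M\beta-td,\ \omega x+\mathcal M\beta+td,\ x\big).$$
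Then $F(t)=\mathbb E\int\Pi(\mathbf c(x,\beta))\,dx$. Changing $(x,\beta)$ to $(-x,-\beta)$ reflects the corridor, which exchanges $\pi^+$ and $\pi^-$ and preserves $\pi^0$.

**Lemma 2.** *We have $\varpi_t=2\,\mathbb E\int\pi^\pm\,dx$ and $F'(t)=\int_0^1 d(u)\varpi_t(u)\,du>0$. Let $\eta$ and $\eta+\Delta$ satisfy* H₁ *and* H₂(3/2), *and let $t,t'\in[1/\mathsf K,\mathsf K]$ with $\mathsf K\ge2$. Put $\mathsf e_r=|t'-t|+\|\Delta\|_r$. Then $\|\varpi_t\|_0\le\mathsf K^C$ and*
$$\|\varpi_{t'}(\cdot\,;\eta+\Delta)-\varpi_t(\cdot\,;\eta)\|_0\le\mathsf K^C\mathsf e_{1+\gamma},$$
$$|F(t';\eta+\Delta)-F(t;\eta)-F'(t;\eta)(t'-t)-\mathcal L_t\Delta|\le\mathsf K^C\mathsf e_0\,\mathsf e_{1+\gamma}.$$
*Here $\mathcal L_t$ is linear, does not depend on $\gamma$, and satisfies $|\mathcal L_t\Delta|\le\mathsf K^C\|\Delta\|_{L^{1/(1-\gamma)}}$.*

*Proof.* Subtracting the mean of the bridge gives
$$\Pi(a,b^\pm,x)=e^{-x^2/2V(1)}\,\Pi\big(a,b^\pm-xV/V(1),0\big),$$
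and likewise for $\pi^\pm$. These quantities therefore have gaussian decay in $x$. Also $F=\sqrt{2\pi V(1)}\;\mathbb E\,\Pi(a,b^\circ\pm td,0)$, where
$$b^\circ=\big(\omega-V/V(1)\big)\sqrt{V(1)}\,\zeta+\mathcal M\beta$$
and $\zeta$ is an independent standard normal variable. This corridor is regular with $M=C(\mathsf K+|\zeta|+\|\beta\|_\gamma)$, which has all moments.

The first variations of $a,d,\omega,V$ at $u$ are $O(|\Delta(u)|+\|\Delta\|_{L^1})$, with remainders $O(\|\Delta\|_0^2)$. Moreover $\int_0^u\Delta'\beta=\Delta(u)\beta(u)-\mathsf I_u$, where $\mathsf I_u=\int_0^u\Delta\,d\beta$, and every $L^k(\mathbb P)$-norm of $\sup|\mathsf I_u|$ is $O(\|\Delta\|_0)$. Lemma 1(c) now gives the formulas for $\varpi_t$ and $F'$, and both displayed bounds.

To bound $\mathcal L_t$, only the terms $\mathbb E[\pi^\pm(u)\mathsf I_{u'}]$ need attention. By gaussian integration by parts, such a term is the derivative of $\mathbb E\pi^\pm(u)$ when $\beta$ is shifted in the direction $k=\mathbb E[\beta(\cdot)\mathsf I_{u'}]$. Hölder's inequality gives $\|k\|_\gamma\le C\|\Delta\|_{L^{1/(1-\gamma)}}$, and Lemma 1(c) applies.

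Finally, $\log F$ is finite and concave on $(0,\infty)$, because gaussian measures are log-concave. It increases to $0$ without reaching it, so $F'>0$. ∎

### A.4 Two facts about random walks

**Lemma 3.** *Let $\zeta_j$ be independent, with $|\zeta_j|\le2$, $|\mathbb E\zeta_j|\le\mu$ and variances at least $c>0$. For $r\ge0$,*
$$\mathbb P\Big(\max_{j\le m}(\zeta_1+\dots+\zeta_j)\le r\Big)\le C(1+r)(m^{-1/2}+\mu).$$

*Proof.* Let $k=\min(\sqrt m,c'/\mu)$ with $c'$ small. We may assume $k\ge1+r$. Stop $R_j=r+2-\sum_{l\le j}\zeta_l$ at its exit time $\sigma$ from $[2,k+2]$, capped at $m$. Optional stopping gives
$$\tfrac c2\,\mathbb E\sigma\le\mathbb ER_\sigma^2\le(k+4)\,\mathbb ER_\sigma\le(k+4)(r+2+\mu\,\mathbb E\sigma).$$
Thus $\mathbb E\sigma\le Ck(1+r)$ and $\mathbb ER_\sigma\le C(1+r)$. The event in question implies $\sigma=m$ or $R_\sigma>k$. Apply Markov's inequality. ∎

Given steps $\zeta_i$ and an initial gap $\mathsf G_0\ge0$, define $\mathsf H_i=(\zeta_i-\mathsf G_{i-1})^+$ and $\mathsf G_i=(\mathsf G_{i-1}-\zeta_i)^+$. These are the increments of the running maximum and the distances to it.

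**Lemma 4.** *Let $\zeta_i=\xi_i-\vartheta_i$, with $\xi_i$ independent Bernoulli$(\theta_i)$ and $|\theta_i-\theta|,|\vartheta_i-\theta|\le\mu\le1$. Then*
$$\Big|\mathbb E\sum_{i\le m}\big(\mathsf H_i^2/2-\rho(\theta)\mathsf H_i\big)\Big|\le C(1+m\mu).$$
*The function $\rho$ is positive and $\frac12$-Hölder on compact subsets of $(0,1)$.*

*Proof.* If $\mu=0$, the nonzero $\mathsf H_i$ after the first are i.i.d. copies of $\mathsf H\le1$. Wald's identity, stopped at the first ladder epoch after $m$, gives the bound. For two sequences of steps,
$$|\mathsf H_i-\mathsf H_i'|+|\mathsf G_i-\mathsf G_i'|\le|\mathsf G_{i-1}-\mathsf G'_{i-1}|+|\zeta_i-\zeta_i'|.$$
So $\sum|\mathsf H_i-\mathsf H_i'|\le\sum|\zeta_i-\zeta_i'|$, and coupling with the homogeneous walk proves the general case.

Apply the bound to the homogeneous walk of parameter $\theta'$, once with $\rho(\theta')$ and once with $\rho(\theta)$. Its expected maximum is at least $c\sqrt m$, so $|\rho(\theta)-\rho(\theta')|\sqrt m\le C(1+m|\theta-\theta'|)$. Take $m=\lceil1/|\theta-\theta'|\rceil$. ∎

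### A.5 Proof of Proposition 1

Condition on the $W_i$ and $\beta$. Let $|x|\le\log n$ and $\mathbf c=\mathbf c(x,\beta)$, which is $C\log n$-regular. Let $\mathbf e=(\dot a,e^-,e^+,\dot x)$ satisfy $\dot a=-a'\beta$, $|\dot x|\le1$, and $\|e^\pm\|_r\prec1$ for every $r<\frac12$. Suppose that $\bar x=x+\dot x/\sqrt n$ is a possible value of $X_n$.

Let $\nu$ be the first $i$ at which $X_i+U/\sqrt n$ leaves the interval with endpoints $(b^\pm+e^\pm/\sqrt n)(u_i)$, with $\nu=\infty$ if there is none. We first prove
$$\sqrt n\,\mathbb P(\nu=\infty,X_n=\bar x)=\Pi(\mathbf c)+\frac{D\Pi(\mathbf c)[\mathbf e]+\int\big(\rho(\eta)\pi^++\rho(1-\eta)\pi^-\big)+\mathcal S_n(\mathbf c)}{\sqrt n}+O_\prec(n^{-3/4}),\tag{10}$$
where $\mathcal S_n$ changes sign when the corridor is reflected.

**Step 1: smoothing the boundaries.** We have $\|b^\pm\|_r\prec1$ for $r<3/2$. Apply a fixed linear extension operator and mollify at scale $n^{-1/2}$. The boundaries move by $O_\prec(n^{-3/4})$ in sup norm and by $O_\prec(n^{\gamma/2-1/4})$ in $C^{1+\gamma}$. Their $C^{2+\gamma}$ norms become $O_\prec(n^{1/4+\gamma/2})$.

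The left side of (10) is monotone in the boundaries, and $\gamma$ is arbitrary. By Lemma 1(c), it therefore suffices to treat the mollified corridor, with constants $\pm n^{\iota-1/4}$ added to $e^\pm$. For this corridor, Lemma 1(a) gives
$$|w|_l\prec1\quad(l<3),\qquad|w|_4\prec n^{1/4}.$$
Extend $w$ across the lateral boundaries by higher-order reflection in $z$. This preserves these bounds and the condition $w(1,\cdot)=0$. Within distance $O_\prec(n^{-1/2})$ of the corridor, $w_u+\frac12aw_{zz}\prec n^{-3/4}$.

**Step 2: expansion along the walk.** Put $g_n(i,z)=\sqrt n\,\mathbb P(X_n=\bar x\mid X_i=z)$. The left side of (10) equals $g_n(0,0)-\mathbb E[g_n(\nu,X_\nu);\nu\le n]$. Let $k_3=a(1-2\eta)$ and $g^\sharp=\frac16(\int_u^1k_3)\,g_{zzz}$. At the origin and at all exit points,
$$g_n=g+n^{-1/2}(\dot g+g^\sharp)+O_\prec(n^{-3/4}).$$
For $n-i\ge i_0$ this follows from (T3) and (3). For $n-i<i_0$, exit points are at distance at least $c/\log n$ from $x$, and all terms are negligible.

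Write $g=w+v$. Taylor's formula at each step, (3) and optional stopping give
$$\mathbb E[w(u_\nu,X_\nu);\nu\le n]=w(0,0)+n^{-3/2}\sum_{i<n}\mathbb E\Big[\big(\tfrac12\dot aw_{zz}+\tfrac16k_3w_{zzz}\big)(u_i,X_i);\nu>i\Big]+O_\prec(n^{-3/4}),$$
since the remainder at each step is $O_\prec(n^{-7/4})$.

Let $O_\nu\le2$ be $\sqrt n$ times the overshoot at exit. As $v$ vanishes on $b^\pm$, at an exit through the side $\pm$ we have
$$v(u_\nu,X_\nu)=-n^{-1/2}\,|v_z(u_\nu,b^\pm(u_\nu))|\,\big\{O_\nu\pm(e^\pm(u_\nu)-U)\big\}+O_\prec(n^{-1}).$$

**Step 3: the mean overshoot.** We claim that, if $\|\phi\|_{1/2}\prec1$,
$$\mathbb E\big[\phi(u_\nu)\{O_\nu-\rho(\eta(u_\nu))\};\text{ upper exit}\big]\prec n^{-1/4}.\tag{11}$$
An exit by time $i_0$ is negligible. Let $\ell_i^\pm$ be the boundaries for $S_i+U$. Their increments are $\theta_i+O_\prec(n^{-1/2})$. For $i\ge i_0$, put
$$R_i=S_i-S_{i_0}-\ell_i^++\ell_{i_0}^+,\qquad\bar R_i=\max_{i_0\le j\le i}R_j,\qquad\underline R_i=\min_{i_0\le j\le i}(R_j+\ell_j^+-\ell_j^-),$$
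and $\mathsf H_i=\bar R_i-\bar R_{i-1}$.

The variable $\mathsf z=\ell^+_{i_0}-S_{i_0}-U$ is independent of $R$. By (T3), its density satisfies $\mathsf f\prec n^{-1/2}$ and $\mathsf f(z)-\mathsf f(z')\prec(1+|z-z'|)/n$. An upper exit occurs at $i$ when $\bar R_{i-1}\le\mathsf z<\bar R_i$ and $\mathsf z\le\underline R_{i-1}$. The overshoot is then $\bar R_i-\mathsf z$.

Let $\sigma$ be the first $i$ with $\bar R_i>\underline R_i$, capped at $n$. The constraint $\mathsf z\le\underline R_{i-1}$ is automatic for $i<\sigma$ and impossible for $i>\sigma$. Integrating over $\mathsf z$, the left side of (11) becomes
$$\mathbb E\sum_{i_0<i\le\sigma}\phi(u_i)\,\mathsf f(\bar R_{i-1})\big\{\mathsf H_i^2/2-\rho(\eta(u_i))\mathsf H_i\big\}+O_\prec(n^{-1/2}).$$

Divide time into blocks of length $L$, the last possibly shorter. The maximum $\bar R$ grows by $O_\prec(n^{1/4})$ in each block and by $O_\prec(n^{1/2})$ in total. We may therefore complete the block containing $\sigma$, and freeze $\phi$, $\mathsf f$ and $\rho$ at the start of each block, at total cost $O_\prec(n^{-1/4})$.

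By Lemma 4, each block then has conditional expectation $O_\prec(n^{-1/2})$. This expectation is negligible unless the initial gap $\bar R-R$ is at most $n^{1/4}\log n$. Lemma 3, applied to the reversed walk, bounds the probability of such a gap at the $k$-th block by $O_\prec(k^{-1/2})$. Summing over $k\le L$ proves (11). Lower exits are treated in the same way, with $\rho(1-\eta)$.

**Step 4: passage to the gaussian process.** Fix $U$ and $i$, and use (4) on $[0,i]$. Let $\delta=n^{\iota-1/2}$. The event of an upper exit by step $i$ lies between the corresponding events for $X-\delta$ and $X+\delta$ by time $u_i$, up to a negligible event. Their probabilities differ by $O_\prec(\delta)$. Indeed, exits before $\underline u$ are negligible, and the laws of $X(\underline u)\pm\delta$ are within $O_\prec(\delta)$ in total variation. The same holds for lower exits.

The discrete and gaussian exit events thus differ with probability $O_\prec(n^{-1/2})$. Since $|w|_4\prec n^{1/4}$, each expectation in the sum of Step 2 may be replaced by its gaussian counterpart, with error $O_\prec(n^{-1/4})$.

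The distribution functions of the exit times through each side also agree within $O_\prec(n^{-1/2})$. After (11), the remaining boundary terms are functions of the exit time whose $C^r$ norms are $\prec1$ for $r<\frac12$. Mollifying them at scale $n^{-1/2}$ and integrating by parts shows that their expectations agree within $O_\prec(n^{-1/4})$.

The term in $U$ now averages to zero. The Riemann sum involving $\dot aw_{zz}$ is within $O_\prec(n^{-1/4})$ of its integral, by Lemma 1(a). Comparison with (9) proves (10), with
$$\mathcal S_n=g^\sharp(0,0)-\mathbb E[g^\sharp(\tau,X(\tau));\tau<1]-\frac1{6n}\sum_{i<n}k_3(u_i)\,\mathbb E[w_{zzz}(u_i,X(u_i));\tau>u_i].$$
This expression involves only third derivatives in $z$, so it is odd under reflection.

**Step 5: averaging.** Let $\bar x$ be the lattice value of $X_n$ nearest to $x$. Summing over the values of $X_n$ amounts to integrating (10) over $|x|\le\log n$, up to a negligible error.

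On $\{X_n=\bar x\}$, by (3) and (5), the event $\{T^\circ(U)\le t'\}$ lies between two events $\{\nu=\infty\}$. Up to constants $O_\prec(n^{-1/4}+\sqrt n|t'-t|)$ in $e^\pm$, their perturbation is $\mathbf e_1+\mathbf e_2+\mathbf e_3$, where
$$\mathbf e_1=\sqrt n\,\big(\mathbf c(\bar x,\beta)-\mathbf c(x,\beta)\big),$$
$$\mathbf e_2=(-a'\beta,e_2^-,e_2^+,0),\qquad e_2^\pm=\mathsf q\big(\cdot\,;x-\textstyle\int_0^1\eta'\beta,\pm t\big)-\frac12\eta'\beta^2,$$
$$\mathbf e_3=(0,e_3,e_3,0),\qquad e_3=\sqrt n\,\mathcal M(\alpha_n-\beta).$$
We integrate (10) in $x$ and take expectations. The discarded negligible events do not matter, as all terms have polynomially bounded moments.

- The terms $\Pi$ and $\rho$ give $F+n^{-1/2}Q$, by Lemma 2.
- The term $\mathbf e_1$ contributes $\int(\bar x-x)\,\partial_x\Pi(\mathbf c(x,\beta))\,dx\prec n^{-1}$. Indeed $\bar x-x$ integrates to zero on each cell, and the derivative is Lipschitz.
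- The terms $\mathbf e_2$ and $\mathcal S_n$ are odd under $(x,\beta)\mapsto(-x,-\beta)$, which exchanges $e_2^+$ and $e_2^-$. They contribute zero.

It remains to treat $\mathbf e_3$. For $\alpha\in L^2[0,1]$, put $\Psi(\alpha)=\mathbb P(|X-\omega X(1)-\mathcal M\alpha|\le td)$. This is the probability that $X-\int_0^\cdot\eta'\alpha$ belongs to a fixed symmetric set. So $\Psi$ is even and, by the Cameron–Martin formula, has bounded derivatives of every order. The contribution of $\mathbf e_3$ is
$$\mathbb E\,D\Psi(\beta)[\alpha_n-\beta]=\mathbb E\Psi(\alpha_n)-\mathbb E\Psi(\beta)+O_\prec(n^{-1}).$$
Here (9) identifies $D\Psi$ in smooth directions, and continuity extends the identity to $L^2$.

Write $\alpha_n=n^{-1/2}\sum\zeta_j$, with $\zeta_j(u)=\mathbb I\{W_j\le u\}-u$. Replace the $\zeta_j$ one at a time by independent brownian bridges. Each replacement costs $\frac16n^{-3/2}\,\mathbb E\Psi_3(\Sigma_j)+O(n^{-2})$, where $\Sigma_j$ is the normalized sum of the other terms and $\Psi_3(\alpha)=\mathbb E\,D^3\Psi(\alpha)[\zeta_1,\zeta_1,\zeta_1]$. The function $\Psi_3$ is odd and has bounded derivatives, so a second replacement argument gives $\mathbb E\Psi_3(\Sigma_j)=O(n^{-1/2})$. Hence $\mathbb E\Psi(\alpha_n)-\mathbb E\Psi(\beta)=O(n^{-1})$. ∎

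### A.6 Proof of Proposition 2

Condition on the $W_i$ and $\beta$. Let $A_0=S_L$ and $A_1=S_n-S_{n-L}$. They are independent of each other and of the middle labels. Their mass functions $p_0,p_1$ are unimodal and $O(n^{-1/4})$.

Given $\mathcal G$, the event $\{T^\circ(\upsilon)\le t'+\Lambda'\}$ reads $j^-(S_n)\le A_0+\upsilon\le j^+(S_n)$, where
$$j^+(k)=\min_{i\in I}\big\{n\Theta_i+\omega_i(k-np)+\mathsf q_i^++\sqrt n\,d_i(t'+\Lambda')-(S_i-S_L)\big\}$$
is concave, and the analogous maximum $j^-$ is convex.

When $j^-(k)\le j^+(k)$, adding $U$ affects only the integers $\langle j^\pm(k)\rangle$ nearest to the endpoints. The contribution of the upper endpoint to the difference of conditional probabilities is exactly
$$\sum_{k:\,j^-(k)\le j^+(k)}\mathsf p(k)\,\psi(j^+(k)),\qquad\mathsf p(k)=p_0(\langle j^+(k)\rangle)\;p_1\big(k-\langle j^+(k)\rangle-S_{n-L}+S_L\big).\tag{12}$$
The lower endpoint gives a similar sum with $\psi(-j^-(k))$, which is treated identically.

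We may restrict $k$ to within $n^{1/4}\log n$ of $\mathbb E[S_n|\mathcal G]$. Split (12) according to the smallest minimizing index $i$. Each piece is an interval on which $j^+$ is affine with slope $\omega_i\in[0,1]$. Both arguments in $\mathsf p$ are then monotone in $k$, so $\mathsf p$ has supremum and total variation $O(n^{-1/2})$. By Abel summation and (T5), the piece is at most $Cn^{-1/2}\mathsf D(\omega_i)$ in absolute value.

Outside a negligible event, the piece is negligible unless both of the following occur:

1. $\sqrt n\,(X_j-X_i)\le n^{\iota-1/2}|j-i|$ for all $j\in I$. This holds if $i$ is a minimizer, because the boundary increments are $\theta_j+O_\prec(n^{-1/2})$.
2. $|N_i-td_i|\le n^{\iota-1/4}$. This holds if $j^+(k)$ comes within $n^{1/4}\log n$ of $\mathbb EA_0$ on the piece.

By (5), the second event allows us to assume $2i_0\le i\le n-2i_0$. Lemma 3, applied on each side of $i$, then bounds the probability of the first by $O_\prec(n^{2\iota-1})$. The first event depends only on the labels after $i_0$. Given those labels, $\sqrt nN_i$ is affine in $S_{i_0}$, with slope $1-\omega_i\ge c_0\underline u$. By (T3), the second event has conditional probability $O_\prec(n^{\iota-1/4})$.

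The expectation of (12) is therefore $O_\prec\big(n^{-7/4}\sum_i\mathsf D(\omega_i)\big)$. By H₃, the $\omega_i$ are $c_0/n$-separated. For $l\le\sqrt n$ and $r\ge n^{-1/2}$, at most $Cnr$ of them satisfy $\operatorname{dist}(l\omega_i,\mathbb Z)\le r$. Hence $\sum_i\mathsf D(\omega_i)\le Cn\log^2n$, which gives the bound $n^{-3/4}$. ∎

### A.7 Proof of Proposition 3

Let $U'$ be an independent copy of $U$. With means taken conditionally on the $W_i$, put
$$z_1=\frac{A_0-\mathbb EA_0+U}{\sqrt n},\qquad z_2=\frac{A_0+A_1-\mathbb E(A_0+A_1)+U'}{\sqrt n}.$$
By (T3), their density given $\mathcal G$ is $\mathsf f_n=\mathsf f+O_\prec(n^{1/4})$. Here $\mathsf f$ is a deterministic centered gaussian density, bounded by $Cn^{1/2}$ and with Lipschitz constant $Cn^{3/4}$. Both densities are negligible outside $[-\varrho,\varrho]^2$, where $\varrho=n^{-1/4}\log n$.

Fix $|z_2|\le\varrho$. Given $\mathcal G$, the event $\{T^\circ(U)\le t'+r\}$ reads $J_n^-(r)\le z_1\le J_n^+(r)$. The functions $\pm J_n^\pm$ are concave, with slopes in $[0,1]$.

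Use (4) between $L$ and $n-L$. Define $\check\Upsilon$ and $\check N$ like $\Upsilon$ and $N$, but keeping only the increments of $X$ on $[u_L,1-u_L]$. Put
$$J^\pm(r)=\pm\min_{\underline u\le u\le1-\underline u}\big\{(t'+r)\,d\mp(\check N-\omega z_2)\big\}(u),\qquad\Lambda_\infty=n^{-1/2}\int\lambda\,d\check\Upsilon .$$
By (3) and (4), $J_n^\pm(r)-J^\pm(r)\prec n^{-1/2}$ for $|r|\le2\varrho$, provided both are truncated at $\pm\log^{-2}n$. The truncation disposes of the endpoints of $I$, by (5), and has no effect near $[-\varrho,\varrho]$. Summation by parts, with $\|\lambda'\|_0\prec n^{1/4}$, gives $\Lambda'-\Lambda_\infty\prec n^{-3/4}$.

Write $\partial$ for the right derivative. Let $\mathcal A^\pm=\{|J^\pm(0)|\le2\varrho\}$ and $\Omega=\partial J^+(-2\varrho)-\partial J^+(2\varrho)\ge0$. We claim that
$$\mathbb P(\mathcal A^\pm)\prec\varrho,\qquad\mathbb E[\Omega;\mathcal A^+]\prec\varrho^2,\qquad\mathbb P(\mathcal A^+\cap\mathcal A^-)\prec\varrho^2.\tag{13}$$

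On $[\underline u,1-\underline u]$, the functions $1$ and $d$ belong to the Cameron–Martin space of $\check N$, with norms $\prec1$. To see this, extend them linearly to zero at $\underline u/2$ and $1-\underline u/2$, and shift $X$. So on this interval $\check N$ is the sum of a gaussian constant, whose density is $\prec1$, and an independent process. The constant translates $J^\pm$ and changes neither $\Omega$ nor $J^+-J^-$. Integrating it out proves the first bound. It also reduces the other two to
$$\mathbb E\Omega\prec\varrho,\qquad\mathbb P\big(|J^-(0)-J^+(0)|\le4\varrho\big)\prec\varrho .$$

Changing $r$ by $4\varrho$ in $J^+$ amounts to shifting $\check N$ by $-4\varrho d$. This changes its law by $O_\prec(\varrho)$ in total variation, which bounds $\mathbb E\Omega$.

Next, $J^-(0)-J^+(0)$ is the maximum over $(u,u')$ of $\check N(u)-\check N(u')$ plus a deterministic term that is at most $-c/\log n$. Pairs with $|u-u'|\le\underline u$ reach $-4\varrho$ with negligible probability. The other pairs have variance at least $c\underline u$. Discretize them with mesh $1/n$, at cost $O_\prec(n^{-1/2})$, and apply (T4). This proves (13).

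Now define
$$\Gamma_n(z_2)=\int_{-\varrho}^{\varrho}\mathsf f_n(z)\big[\mathbb I\{T^\circ(U)\le t'+\Lambda'\}-\mathbb I\{T^\circ(U)\le t'\}\big]dz_1,$$
$$\Gamma(z_2)=\mathbb I\{J^-<J^+\}\big[\mathsf f(J^+,z_2)\,\partial J^+-\mathsf f(J^-,z_2)\,\partial J^-\big]\Big|_{r=0}.$$
Both $\Gamma_n$ and $\Lambda_\infty\Gamma$ are $O_\prec(1)$, and both are negligible off $\mathcal A^+\cup\mathcal A^-$. On $\mathcal A^+\setminus\mathcal A^-$, both vanish if $J^-(0)>2\varrho$. If instead $J^-(0)<-2\varrho$, then
$$\Gamma_n=\mathsf f(J^+(0),z_2)\,\big(J_n^+(\Lambda')-J_n^+(0)\big)+O_\prec(n^{-1/4}).$$
By concavity, the slopes of $J_n^+$ on $[-\varrho,\varrho]$ lie between its chord slopes on $[\varrho,2\varrho]$ and $[-2\varrho,-\varrho]$. They therefore differ from $\partial J^+(0)$ by at most $\Omega+O_\prec(n^{-1/4})$. Thus $\Gamma_n-\Lambda_\infty\Gamma\prec\Omega+n^{-1/4}$ on this event. The event $\mathcal A^-\setminus\mathcal A^+$ is symmetric, and (13) yields
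$$\mathbb E\,|\Gamma_n(z_2)-\Lambda_\infty\Gamma(z_2)|\prec n^{-1/2}.$$

Integrating over $|z_2|\le\varrho$, the difference in Proposition 3 equals
$$\mathbb E\Big[\Lambda_\infty\int_{-\varrho}^\varrho\Gamma(z_2)\,dz_2\Big]+O_\prec(n^{-3/4}).$$
Under $\check\Upsilon\mapsto-\check\Upsilon$, the factor $\Lambda_\infty$ changes sign. The integral is unchanged, as the substitution $z_2\mapsto-z_2$ shows. The expectation is therefore zero. ∎

### A.8 Proofs of the theorems

**Proof of Theorem 1.** For $1/\log n\le t\le\log n$, take $\lambda=0$ in (8). Lemmas 2 and 4 give $0<cF'\le Q\le CF'$.

Anderson's inequality, applied to the bridge part of $X$, gives $F(t)\le Ce^{-c/t^2}$. Gaussian concentration gives $1-F(t)\le Ce^{-ct^2}$. By Lemma 2, $F'$ has local Lipschitz constant at most $(t+1/t)^C$. Hence $F'$, and with it $Q$, is negligible for $t\le1/\log n$ and for $t\ge\log n$. Monotonicity of $F_n$ extends the expansion to all $t>0$. ∎

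**Proof of Theorem 2.** Put $\Delta=\tilde\eta-\eta$ and $\mathsf r_n=h^s+(nh)^{-1/2}$. For $r=0,1,2$, the kernel $\partial_u^rK_h$ is $O(h^{-1-r})$ and reproduces the $r$-th derivatives of polynomials of degree at most $s$. Before clipping, $\Delta^{(r)}$ has three parts:

- the bias, which is $O(h^{s-r})$ by Taylor's formula;
- the part due to $\xi_j-\theta_j$, which is $O_\prec(h^{-r}(nh)^{-1/2})$ by Hoeffding's inequality on a polynomially fine grid;
- the part due to $\theta_{\lceil nv\rceil}-\eta(v)$, which is $O_\prec(h^{-r}n^{-1/2})$ by (3).

Interpolation gives $\|\Delta\|_r\prec h^{-r}\mathsf r_n$ for $0\le r\le2$. Since $\chi<1/4$ and $s\ge2$, $\|\Delta\|_{3/2}$ is polynomially small. Outside a negligible event, clipping is therefore inactive and $\tilde\eta$ satisfies the hypotheses of Theorem 1, with a smaller $c_0$.

Let $\lambda_t(v)=\mathcal L_tK_h(\cdot,v)$. As $\gamma$ is arbitrary in Lemma 2, $\|\lambda_t\|_0\prec1$ and $\|\lambda_t'\|_0\prec h^{-1}\le n^{1/4}$. Let $\Lambda_t$ be the corresponding statistic (7). Then $\mathcal L_t\Delta=\Lambda_t+O_\prec(h^s)$.

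Put $\bar F=F(\cdot\,;\eta)+n^{-1/2}Q(\cdot\,;\eta)$. Apply Theorem 1 to $\tilde\eta$, then Lemma 2 and the Hölder continuity of $\rho$. Each of $\mathsf r_n^2/h$, $(\mathsf r_n/n)^{1/2}$ and $n^{-1/2}\mathsf r_n/h$ is $O(\delta_n)$. Hence, uniformly in $t,t'\in[1/\log n,\log n]$,
$$F_n(t';\tilde\eta)=\bar F(t)+F'(t)(t'-t)+\Lambda_t+O_\prec\Big(\delta_n+|t'-t|\big(|t'-t|+\mathsf r_n/h\big)\Big).\tag{14}$$

For (i), take $t'=t$ on a grid of mesh $1/n$ and use $\Lambda_t\prec n^{-1/2}$. Theorem 1, the tail bounds in its proof, and monotonicity extend the bound to all $t$.

For (ii), let $t_n$ solve $\bar F(t_n)=1-\epsilon$. The class of admissible $\eta$ is relatively compact in $C^{1+\gamma}$. By Lemma 2, $t_n$ stays in a compact subset of $(0,\infty)$ and $F'(t_n)\ge c$. The statistic $\Lambda=-\Lambda_{t_n}/F'(t_n)$ has the form (7).

Evaluate (14) at $t=t_n$ and $t'=t_n+\Lambda\pm n^\iota\delta_n$, with $\iota$ small. Since $\mathsf r_n/h\le2h^{1/2}$, the remainder is $o(n^\iota\delta_n)$. So $\hat t$ lies between these two values of $t'$, outside a negligible event. Up to a negligible error, the coverage $\mathbb P(T_n\le\hat t)$ then lies between the two numbers
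$$\mathbb P(T_n\le t_n\pm n^\iota\delta_n+\Lambda)=\bar F(t_n\pm n^\iota\delta_n)+O_\prec(n^{-3/4})=1-\epsilon+O(n^\iota\delta_n),$$
by (8) and the Lipschitz continuity of $\bar F$. As $\iota$ is arbitrary, (ii) follows. ∎
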